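# Adaptive Lookahead without Monotone Improvement: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration can save computation by searching deeply in only some states. The main theorem of Rosenberg, Hallak, Mannor, Chechik and Dalal bounds the number of iterations of such a method, TLPI. We show that this theorem is false as printed, so it has no proof at full strength. TLPI can alternate forever between two suboptimal policies, even when it is given the exact optimal value. Independently, a ceiling in the bound is misplaced. We add one pointwise maximum to the algorithm and prove the claimed guarantees, with the ceiling corrected, for every discount factor, contraction target and approximation error. The proof consists of two inequalities and a pigeonhole count, and needs no policy improvement lemma. It also covers the original algorithm on every run for which the original argument is valid.

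## 1 Introduction

Policy Iteration (PI) (Howard 1960) alternates between evaluating a policy and acting greedily with respect to its value. Looking $h$ steps ahead in the greedy stage divides the known iteration bound by about $h$ (Efroni et al. 2018), but makes each iteration more expensive. Rosenberg et al. (2023) proposed to choose the depth separately in each state, either by a threshold (TLPI) or by quantiles (QLPI). Their main theorem asserts that TLPI keeps essentially the whole speed-up.

| Algorithm | Iterations | Cost per iteration |
|---|---|---|
| $h$-PI (Efroni et al. 2018) | $\lceil \Lambda/h\rceil$ | $c(h)$ |
| TLPI, in general (Example 3.1) | can be infinite | $c(1)+\theta^{(\kappa)}c(h)$ |
| TLPI, if $h=2$ or $\kappa<1-\gamma$ (Proposition 4.3) | $\lceil \Lambda/(h-1)\rceil$ | $c(1)+\theta^{(\kappa)}c(h)$ |
| TLPI⁺ (Theorem 4.2) | $\lceil \Lambda/(h-1)\rceil$ | $c(1)+\theta^{(\kappa)}c(h)$ |

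*Table 1: Guarantees for depth $h\ge2$, with $\Lambda=\log(1-\gamma)/\log\gamma$. Iterations are in units of $S(A-1)$ and costs in units of $S$. Here $\kappa$ is the contraction target, $c(\ell)$ is the cost of one depth-$\ell$ search, and $\theta^{(\kappa)}$ is the largest fraction of states searched deeply.*

The simplest earlier proof of such bounds that we know is that of Scherrer (2016), which refines work of Ye (2011) and of Hansen, Miltersen and Zwick (2013). It has three stages: each policy improves on its predecessor, therefore the error contracts, and therefore suboptimal actions are eliminated one by one. Both Efroni et al. (2018) and Rosenberg et al. (2023) follow this route. Graur, Sidford and Tu (2026) combine its last stage with arbitrary approximate solvers.

The first stage is the delicate one. Issakkimuthu, Fern and Tadepalli (2020) showed that a pruned search can do worse than its base policy. We show that the depths chosen by TLPI can do so too, and can do so infinitely often.

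Our remedy is to keep, in each state, the larger of the new policy's value and the value that the search has just computed. This kind of safeguard is not new. Bertsekas and Yu (2010) use a similar one to make asynchronous PI converge, and Efroni et al. (2019) reuse search returns to restore contraction at a fixed depth. Here it removes the first stage of the analysis and makes the second immediate. The third stage is Scherrer's argument, which we recast as a pigeonhole count.

In summary, we make three contributions. First, we refute the published convergence theorems. Second, we give a short proof of the corrected theorems for the safeguarded algorithms, TLPI⁺ and QLPI⁺. Third, we identify cases in which TLPI needs no safeguard.

## 2 Preliminaries

Consider a Markov decision process (MDP) with $S$ states, $A$ actions, rewards $r(s,a)\in[0,1]$, transition kernel $P$ and discount $\gamma\in(0,1)$. Policies are deterministic and stationary. Norms are max-norms. Inequalities and maxima between vectors are pointwise.

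The Bellman operators are $T^\pi[V]=r^\pi+\gamma P^\pi V$ and $T[V]=\max_\pi T^\pi[V]$. We use only their textbook properties (Puterman 1994). Both are order-preserving $\gamma$-contractions. Their unique fixed points are the policy value $V^\pi$ and the optimal value $V^\star$, respectively, and $V^\pi\le V^\star$.

### 2.1 PI with State-Dependent Lookahead

For a vector $W$ of leaf values and a depth $\ell\ge1$, let
$$Q^W_\ell(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,T^{\ell-1}[W](s').$$
Iteration $t$ starts from leaf values $W_t$ and picks a depth $d_t(s)\ge 1$ in each state. It then computes
$$\pi_{t+1}(s)\in\arg\max_a Q^{W_t}_{d_t(s)}(s,a),\qquad U_t(s)=\max_a Q^{W_t}_{d_t(s)}(s,a),\tag{1}$$
with ties broken arbitrarily. Thus
$$U_t(s)=T^{d_t(s)}[W_t](s)=T^{\pi_{t+1}}\big[T^{d_t(s)-1}[W_t]\big](s).\tag{2}$$

TLPI receives a target $\kappa\in(0,1)$ and a vector $\widetilde V^\star$ with $\|\widetilde V^\star-V^\star\|\le\epsilon$. Put $\beta=\epsilon(1+\kappa)$, and let $h=h^{(\kappa)}$ be the integer with $\gamma^h\le\kappa<\gamma^{h-1}$. The depths are
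$$d_t(s)=\begin{cases}1&\text{if }\ |\widetilde V^\star(s)-T[W_t](s)|\le\kappa\|\widetilde V^\star-W_t\|-\beta,\\ h&\text{otherwise.}\end{cases}\tag{3}$$
The published algorithm takes $W_t=V^{\pi_t}$ and stops when the policy no longer changes.

A run *converges in $N$ iterations* if its policies are optimal from some index $t\le N$ onward. As usual, we do not count passes that only confirm optimality.

**Definition 2.1.** Write $c(\ell)$ for the cost of a depth-$\ell$ search from one state. As in Rosenberg et al. (2023), the cost of an iteration is the total cost of its searches.

For $h\ge2$, put
$$\tau=\frac{\log\frac1{1-\gamma}}{(h-1)\log\frac1\gamma}.$$
The main theorem of Rosenberg et al. (2023) claims that TLPI converges in $\lceil S(A-1)\tau\rceil$ iterations, each with the cost shown in Table 1.

## 3 Motivating Example

We describe our examples through *penalties* $1-r(s,a)$. Every state has a move of penalty zero, so $V^\star\equiv1/(1-\gamma)$. The *loss* $V^\star-V^\pi$ is then the expected discounted penalty of $\pi$.

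Call $V^\star(s)-Q^W_\ell(s,a)$ the depth-$\ell$ *price* of $a$. It is the least expected discounted penalty of an $\ell$-step plan that starts with $a$, where the final state is charged $\gamma^\ell(V^\star-W)$.

**Example 3.1 (Cycling MDP).** Let $h=h^{(\kappa)}\ge3$. The states are $x,y,p_1,\dots,p_h$ and an absorbing sink of penalty zero. Write $p_{h+1}=x$. All moves are deterministic.

| State | Moves, with penalties in parentheses |
|---|---|
| $x$ | to $p_1$ $(0)$; to $y$ $(\alpha)$; exit to the sink $(v)$ |
| $y$ | to $x$ $(0)$; to $y$ $(0)$; exit to the sink $(1)$ |
| $p_i$, $1\le i\le h$ | to $p_{i+1}$ $(0)$; exit to the sink $(1)$ |

Moves are duplicated where needed so that $A=3$. The parameters satisfy
$$\kappa<v<\frac\kappa\gamma,\qquad \frac{1-\gamma^2}{\gamma^{h+1}}<\alpha<\gamma^h(1-v).\tag{4}$$

Note that $v<\gamma^{h-2}\le\gamma$. By taking $v$ close to $\kappa$, we can satisfy (4) whenever $\gamma^{2h+1}(1-\kappa)>1-\gamma^2$. For $\kappa=\gamma^h$, the ratio of these two sides tends to $h/2$ as $\gamma\to1$. The example therefore exists for every $h\ge3$. One instance with six states is
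$$\gamma=0.98,\qquad \kappa=\gamma^3,\qquad v=0.95,\qquad \alpha=0.045.$$

Run TLPI with $\widetilde V^\star=V^\star$ and $\epsilon=\beta=0$. By (3), a state gets depth 1 exactly when its best one-step price is at most $\kappa$ times the largest loss.

**First iteration.** Start from the policy $\mu$ that exits everywhere. Its loss is $v$ at $x$, and $1$ at $y$ and at each $p_i$. The threshold is thus $\kappa$.

- At $p_i$, advancing has price at most $\gamma<1$ at every depth, so $p_i$ advances.
- At $y$, the one-step prices are $\gamma v$, $\gamma$ and $1$. Since $\gamma v<\kappa$, this state gets depth 1 and moves to $x$.
- At $x$, the one-step prices $\gamma$, $\alpha+\gamma$ and $v$ all exceed $\kappa$, so $x$ gets depth $h$. Exiting has price $v>\gamma^h$. Moving to $p_1$ has price $\gamma^h$, because such a plan either ends at $p_h$ or pays $\gamma^i$ to exit at some $p_i$ with $i<h$. Moving to $y$, waiting there $h-2$ steps and returning to $x$ costs $\alpha+\gamma^hv<\gamma^h$. Hence $x$ moves to $y$.

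**Second iteration.** The new policy $\nu$ loops between $x$ and $y$. With $E=\alpha/(1-\gamma^2)$, its losses are $E$ at $x$, $\gamma E$ at $y$, and $\gamma^{h+1-i}E$ at $p_i$.

By (4), every move into a state other than the sink has one-step price at least $\gamma^{h+1}E>1$. Every exit has price at most $1$, which is below the threshold $\kappa E\ge\gamma^hE>1$. So all states get depth 1 and exit, and we are back at $\mu$.

TLPI therefore alternates forever between $\mu$ and $\nu$, neither of which is optimal. The deep search at $x$ counts on waiting at $y$, but the shallow search at $y$ does not wait.

The example also locates the error in the published proof. That proof drops the term $\gamma P^{\pi_{t+1}}\big(T^{d_t(s)-1}[V^{\pi_t}]-V^{\pi_{t+1}}\big)(s)$ as nonpositive, citing the monotonicity of PI. By (2), this amounts to assuming
$$V^{\pi_{t+1}}\ge U_t.\tag{5}$$
In the first iteration above, (5) fails in every state except the sink.

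## 4 Contraction-Based Analysis

Instead of relying on (5), we make the next leaf values at least $U_t$ by definition:
$$W_0=V^{\pi_0},\qquad W_{t+1}=\max\{V^{\pi_{t+1}},\,U_t\}.\tag{6}$$
The search has already produced $U_t$, so this takes $S$ comparisons and no further search. Our bounds are stated in terms of
$$L(\kappa)=\frac{\log\frac1{1-\gamma}}{\log\frac1\kappa},\qquad N(\kappa)=S(A-1)\big(\lfloor L(\kappa)\rfloor+1\big),$$
with the convention $L(0)=0$.

### 4.1 Threshold-based Lookahead

> **Algorithm 1: TLPI⁺**
>
> 1. Take any policy $\pi_0$ and set $W_0=V^{\pi_0}$.
> 2. For $t=0,1,\dots$:
>    - Search to depth 1 in all states, and then to depth $h$ where (3) requires it.
>    - Obtain $\pi_{t+1}$ and $U_t$ from (1).
>    - Evaluate $\pi_{t+1}$ and set $W_{t+1}=\max\{V^{\pi_{t+1}},U_t\}$.
>    - If $W_{t+1}=W_t$, return $\pi_{t+1}$.

**Definition 4.1.** Let $\theta^{(\kappa)}$ be the largest fraction of states that fail the test in (3) in any one iteration of the run.

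This is the parameter of Rosenberg et al. (2023), measured along the run of the algorithm under study.

**Theorem 4.2.** *Let $\kappa\in(0,1)$, $\|\widetilde V^\star-V^\star\|\le\epsilon$ and $\beta=\epsilon(1+\kappa)$. Then TLPI⁺ converges in $N(\kappa)$ iterations. If $h^{(\kappa)}\ge2$, then*
$$N(\kappa)\le S(A-1)\left\lceil\frac{\log\frac1{1-\gamma}}{(h^{(\kappa)}-1)\log\frac1\gamma}\right\rceil=S(A-1)\lceil\tau\rceil .$$
*Each iteration costs at most $S\big(c(1)+\theta^{(\kappa)}c(h^{(\kappa)})\big)$.*

*Proof sketch.* The term $U_t$ in (6) makes the error of $W_t$ shrink by a factor $\kappa$ per iteration. The term $V^{\pi_{t+1}}$ keeps this error within a factor $1/(1-\gamma)$ of the largest action gap of the current policy. Each of the at most $S(A-1)$ positive gaps can therefore be the largest at most $\lfloor L(\kappa)\rfloor+1$ times. Appendix A.1 gives the full proof. ∎

In Example 3.1, TLPI⁺ also moves from $\mu$ to $\nu$. However, it then searches from $W_1=U_0$ rather than from the poor value $V^\nu$, and so keeps the progress of its first search.

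The safeguard is inactive whenever (5) holds. The theorem thus contains every case that the published argument handles correctly, which is part (a) of the next result.

**Proposition 4.3.** *The published TLPI satisfies the bounds of Theorem 4.2 in each of these cases: (a) inequality (5) holds throughout the run; (b) $h^{(\kappa)}\le2$; (c) $\kappa<1-\gamma$.*

The proof is in Appendix A.2. By Example 3.1, part (b) does not extend to any larger depth.

It remains to compare $N(\kappa)$ with the printed bound $\lceil S(A-1)\tau\rceil$. Suppose that $\kappa=\gamma^h$ and $h(h-1)\le\log(1-\gamma)/\log\gamma$. Then $L(\kappa)+1\le\tau$, so TLPI⁺ meets the printed bound itself. For $\gamma=0.98$ this covers $2\le h\le14$, which includes the maze experiments of Rosenberg et al. (2023). In general, the factor $S(A-1)$ must stay outside the ceiling, as it does in Scherrer (2016) and Efroni et al. (2018).

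**Proposition 4.4.** *For all $\gamma,\kappa\in(0,1)$ and $n\ge1$, there are an MDP with $S=n+1$ and $A=2$ and an initial policy from which both TLPI and TLPI⁺ need at least $n$ iterations. Hence, whenever $\tau<1$, both algorithms violate the printed bound for large $n$.*

The proof is in Appendix A.3. For $\tau<1$, Theorem 4.2 gives $n+1$ on these MDPs, so it is tight to within one iteration.

### 4.2 Quantile-based Lookahead

QLPI replaces (3) with budgets $\theta_1,\dots,\theta_H$ and a slack $m$. For $\ell=1,\dots,H$ in turn, it searches to depth $\ell$ in the $\min\{S,\lfloor\theta_\ell S+m\rfloor\}$ states whose current search values are farthest from $\widetilde V^\star$. States not yet searched come first. The depth $d_t(s)$ is the last one applied to $s$. For this to be defined, every state must be searched, as happens when $\theta_1=1$.

The published QLPI also cycles, on a small extension of Example 3.1 given in Appendix A.5. Let QLPI⁺ be Algorithm 1 with the depths chosen by these budgets.

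**Definition 4.5.** Let $\kappa^{(\theta)}$ be the least $\kappa\ge0$ such that $\|V^\star-U_t\|\le\kappa\|V^\star-W_t\|$ throughout the run.

This is the induced contraction factor of Rosenberg et al. (2023), with $W_t$ in place of $V^{\pi_t}$. By (2), it is at most $\gamma$.

**Theorem 4.6.** *QLPI⁺ converges in $N(\kappa^{(\theta)})$ iterations. Each iteration costs at most $S\sum_{\ell=1}^H(\theta_\ell+m/S)\,c(\ell)$.*

The proof, in Appendix A.4, reuses that of Theorem 4.2.

## 5 Discussion

A state-dependent search can compute values that contract toward $V^\star$ while returning a policy whose value moves away from it. The published guarantees fail for this reason. Retaining the search values restores the guarantees, up to the unavoidable change of rounding, and removes the need to compare consecutive policies.

Our examples concern the worst case and do not contradict the experiments of Rosenberg et al. (2023). Two questions remain open. One is to determine exactly which pairs $(\gamma,\kappa)$ guarantee convergence of the unmodified TLPI. The other is how the run-dependent parameters $\theta^{(\kappa)}$ and $\kappa^{(\theta)}$ change when the safeguard is active.

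## A Proofs

### A.1 Proof of Theorem 4.2

**Number of iterations.** Ignore the stopping test for now, and put
$$D_t=\|V^\star-W_t\|,\qquad G_t=\|V^\star-T^{\pi_t}[V^\star]\|.$$
The policy $\pi_t$ is optimal exactly when $G_t=0$. Moreover, $G_t$ is one of the action gaps $V^\star(s)-Q_1^{V^\star}(s,a)\ge0$. Every state has an action of gap zero, so $G_t$ takes at most $S(A-1)$ positive values.

*The error is comparable to a gap.* We claim that
$$V^{\pi_t}\le W_t\le T^{\pi_t}[V^\star]\le V^\star .$$
The outer inequalities are immediate. Every policy satisfies $V^\pi=T^\pi[V^\pi]\le T^\pi[V^\star]$, which gives the middle one at $t=0$. If $W_t\le V^\star$, then (2) gives $U_t\le T^{\pi_{t+1}}[V^\star]$. Both terms in (6) are then at most $T^{\pi_{t+1}}[V^\star]$, and the claim follows by induction.

The triangle inequality gives $\|V^\star-V^{\pi_t}\|\le G_t+\gamma\|V^\star-V^{\pi_t}\|$. Together with the claim, this yields
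$$G_t\le D_t\le\frac{G_t}{1-\gamma}.\tag{7}$$

*The error contracts.* If $s$ fails the test in (3), then $|V^\star(s)-U_t(s)|\le\gamma^hD_t\le\kappa D_t$. If it passes, then
$$|V^\star(s)-U_t(s)|\le\epsilon+\kappa(D_t+\epsilon)-\beta=\kappa D_t .$$
Since $U_t\le W_{t+1}\le V^\star$, we obtain
$$D_{t+1}\le\|V^\star-U_t\|\le\kappa D_t.\tag{8}$$

*Counting.* Suppose that $G_t=G_{t+k}=g>0$. By (7) and (8),
$$g\le D_{t+k}\le\kappa^kD_t\le\frac{\kappa^kg}{1-\gamma},$$
so $k\le L(\kappa)$. Each positive value thus occurs at most $\lfloor L(\kappa)\rfloor+1$ times, and $G_t=0$ for some $t\le N(\kappa)$. By (7) and (8), both $D$ and $G$ vanish from then on.

By (8), the stopping test $W_{t+1}=W_t$ holds exactly when $D_t=0$. Finally, for $h\ge2$ the inequality $\kappa<\gamma^{h-1}$ gives $L(\kappa)<\tau$, and hence $\lfloor L(\kappa)\rfloor+1\le\lceil\tau\rceil$.

**Cost per iteration.** An iteration makes $S$ searches of depth 1, followed by at most $\theta^{(\kappa)}S$ searches of depth $h$. ∎

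### A.2 Proof of Proposition 4.3

The cost bound is counted as in Appendix A.1, so we consider only the iterations.

(a) Under (5), rule (6) gives $W_t=V^{\pi_t}$ for all $t$. The run is therefore also a run of TLPI⁺. If $\pi_{t+1}=\pi_t$, then $W_{t+1}=W_t$, so TLPI does not stop at a suboptimal policy.

(b) We verify (5) by the standard improvement argument, as in Efroni et al. (2018, Lemma 1). The vector $V=V^{\pi_t}$ satisfies $V\le T[V]\le T^2[V]$. All depths are 1 or 2, so for each $s$ we have the vector inequalities $T^{d_t(s)-1}[V]\le T[V]\le U_t$. Now (2) gives $U_t\le T^{\pi_{t+1}}[U_t]$. Iterating $T^{\pi_{t+1}}$ gives $U_t\le V^{\pi_{t+1}}$, and (a) applies.

(c) Take $W_t=V^{\pi_t}$. The arguments of Appendix A.1 still give (7), $U_t\le T^{\pi_{t+1}}[V^\star]$ and $\|V^\star-U_t\|\le\kappa D_t$. Hence
$$G_{t+1}\le\|V^\star-U_t\|\le\frac{\kappa}{1-\gamma}\,G_t .$$
So $G_t$ decreases strictly until it reaches zero, where it stays. This takes at most $S(A-1)=N(\kappa)$ iterations. ∎

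### A.3 Proof of Proposition 4.4

Fix $0<\rho<(\gamma/2)^h$. The states are $1,\dots,n$ and an absorbing sink $n+1$ of penalty zero. In state $i\le n$ there are two actions:

- *Exit* moves to the sink, with penalty $\rho^{n-i}$.
- *Continue* moves to $i$ or to $i+1$ with probability $1/2$ each, with penalty zero.

An optimal policy never exits. Let $\pi_0$ exit everywhere. Under either algorithm, $W_t\le V^\star$, with equality at the sink.

We show by induction on $t$ that every state $i\le n-t$ exits under $\pi_t$ and has $V^\star(i)-W_t(i)=\rho^{n-i}$. This holds at $t=0$. For the inductive step, take $i\le n-t-1$ and put
$$b=\rho^{n-i-1},\qquad e_k=V^\star(i+1)-T^k[W_t](i+1).$$
Then $e_0=b$ and $e_k\ge\min\{b,\gamma e_{k-1}/2\}$, so $e_k\ge(\gamma/2)^kb$.

At any depth $\ell\le h$, continuing from $i$ therefore has price at least
$$\gamma e_{\ell-1}/2\ge(\gamma/2)^hb>\rho b,$$
whereas exiting has price $\rho b$. Thus $\pi_{t+1}$ exits at $i$, and $U_t(i)=V^{\pi_{t+1}}(i)=V^\star(i)-\rho^{n-i}$. This completes the induction.

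All of $\pi_0,\dots,\pi_{n-1}$ exit at state 1, so at least $n$ iterations are needed. If $\tau<1$, then $\lceil(n+1)\tau\rceil<n$ for large $n$. ∎

### A.4 Proof of Theorem 4.6

**Number of iterations.** The proof of (7) does not depend on how the depths are chosen. Inequality (8) holds with $\kappa^{(\theta)}<1$ by Definition 4.5 and $U_t\le W_{t+1}\le V^\star$. The counting step of Appendix A.1 then gives the bound $N(\kappa^{(\theta)})$.

**Cost per iteration.** At most $\theta_\ell S+m$ searches have depth $\ell$. Summing their costs over $\ell$ gives the stated bound. ∎

### A.5 A Cycle for the Published QLPI

Extend Example 3.1 with states $z_1,\dots,z_h$, each of whose actions leads to $x$ with penalty zero. Take $\widetilde V^\star=V^\star$, $m=0$, $H=h$, $\theta_1=1$ and $\theta_h=h/S$, and set the other budgets to zero. The $h$ states whose best one-step prices are largest then get depth $h$, and all other states get depth 1.

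Under $\mu$, these prices are $\gamma$ at $p_1,\dots,p_{h-1}$, $v$ at $x$, and at most $\gamma v$ elsewhere. So $x$ gets depth $h$ and $y$ gets depth 1. As in Section 3, the next policy is $\nu$.

Under $\nu$, these prices are $\gamma E>1$ at each $z_j$ and at most $1$ elsewhere. The states $z_j$ use the entire deep budget, so every original state gets depth 1. The next policy is $\mu$.

The run never converges. Its induced contraction factor is at most $\gamma$, so the published QLPI theorem would give it a finite iteration bound. That theorem is therefore false as well. ∎
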